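# Exact Convergence Orders of Spectral Approximation for Flow Optimal Control Problems with $H^1$-Norm State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $Q_N-Q_{N-2}$ Legendre–Galerkin approximation of an optimal control problem for the Stokes equations on a rectangle, with an $H^1$-norm constraint on the state. The data are assumed to be smooth, but no regularity is required of the solution. Let $\sigma=2.7395\ldots$ be the leading corner exponent. We prove that the velocities in $H^1$ and the pressures in $L^2$ converge with order $2\sigma$, the control and the velocities in $L^2$ with order $2\sigma+2$, and the Lagrange multiplier with order $4\sigma$. The first two orders are exact for an open dense set of smooth data, and the third is attained for suitable smooth data. The $L^2$ estimate gains two orders over the energy estimate, whereas the usual duality argument gains one.

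**AMS subject classifications:** 49M25, 65N15, 65N35, 76D55

**Key words:** Optimal control, state constraint, Stokes equations, spectral method, corner singularity, lower error bound.

## 1. Introduction

When a viscous flow is steered toward a prescribed profile, the velocity and its gradient often have to remain moderate. This leads to optimal control problems with state constraints, for whose theory we refer to [8, 19]. Finite element approximation of Stokes control with an $L^2$-norm state constraint is analyzed in [20]. Spectral methods are studied in [11] for elliptic problems with a control constraint, and in [9] for elliptic problems with an $H^1$-norm state constraint.

Chen and Huang [10] treat the Stokes problem with an $H^1$-norm state constraint on a rectangle. Their main a priori result, Theorem 2.1, assumes that the velocities lie in $H^m$ and that the pressures, the control and the reference control lie in $H^{m-1}$. It gives the order $m-1$ for the velocities in $H^1$, the control and the multiplier, and the order $m-3/2$ for the pressures. However, even smooth data generally produce corner singularities, and then the assumption fails for $m>\sigma+1$. Here $\sigma=2.7395\ldots$ is the leading corner exponent.

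It is known that polynomials approximate such singularities at twice the order predicted by Sobolev regularity. See [3, 4] for second order problems, [22] for higher order problems, [5] for spectral methods, and [1] for lower bounds in the energy norm. Combined with duality and the discrete inf-sup condition, this theory leads, up to an arbitrarily small loss, to the following orders for the Stokes equations: $2\sigma$ for the velocity in $H^1$, $2\sigma-1/2$ for the pressure, and $2\sigma+1$ for the velocity in $L^2$. The sharpness of $L^2$ estimates is a delicate question even for the Poisson equation. It is investigated in [14, 16], and the sharp two-dimensional estimate proposed in [14] is a conjecture supported by computations. We are not aware of a sharp $L^2$ estimate for the Stokes equations or for the control problem.

In this paper, we determine the convergence orders of all the unknowns in the scheme of [10] for smooth data.

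| Error | Best order from [10], generic smooth data | Theorem 4.1 |
|---|---|---|
| state and co-state in $H^1$ | $\sigma\approx2.74$ | $2\sigma\approx5.48$ |
| both pressures in $L^2$ | $\sigma-1/2\approx2.24$ | $2\sigma\approx5.48$ |
| control, state and co-state in $L^2$ | $\sigma\approx2.74$ | $2\sigma+2\approx7.48$ |
| multiplier | $\sigma\approx2.74$ | $4\sigma\approx10.96$ |

Theorem 5.1 shows that the first three rows are exact for an open dense set of smooth data, and that the last row is attained. The first row reflects the known doubling, and the last is analogous to the quadratic convergence of Galerkin eigenvalues [2]. The main new point is the third row. We prove it by observing that the Legendre coefficients of the discrete Stokes solution satisfy a staggered difference scheme of the type introduced in [15]. We then compare this scheme with a second Stokes problem, posed in the space of indices.

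Throughout, $\Omega\subset\mathbb R^2$ is a rectangle, $\|\cdot\|_s$ is the $H^s$ norm, and $C$ is a positive constant independent of the degree $N$, which is assumed large enough. Section 2 presents the scheme and the regularity of the solution. Section 3 treats the state equations, and Section 4 derives the a priori error estimates. Lower bounds are established in Section 5.

## 2. The control problem and its spectral approximation

Let $Y=H_0^1(\Omega)^2$, $a(w,v)=(\nabla w,\nabla v)$ and $b(v,q)=(\nabla\cdot v,q)$. For $f\in L^2(\Omega)^2$, let $(Tf,\Pi f)\in Y\times L_0^2(\Omega)$ solve
$$a(Tf,v)-b(v,\Pi f)=(f,v),\qquad b(Tf,q)=0,\qquad\forall\,(v,q)\in Y\times L^2_0(\Omega).\tag{2.1}$$
Let $Q_N$ be the polynomials of degree at most $N$ in each variable, and let $P_N$ be the $L^2$ projection onto $Q_N$. Replacing the spaces in (2.1) by $Y_N=Q_N^2\cap Y$ and $M_{N-2}=Q_{N-2}\cap L^2_0(\Omega)$ defines $T_N$ and $\Pi_N$. Both $T$ and $T_N$ are symmetric and nonnegative on $L^2(\Omega)^2$. We put $E_N=T-T_N$.

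Given $\alpha,d>0$ and $y_0,u_0\in L^2(\Omega)^2$, the control problem is
$$\min_{u\in L^2(\Omega)^2}\ \tfrac12\|Tu-y_0\|_0^2+\tfrac\alpha2\|u-u_0\|_0^2\quad\text{subject to}\quad\|Tu\|_1\le d .$$
In the discrete problem, $T$ is replaced by $T_N$ and the control ranges over $Q_N^2$. The optimality conditions [10, (2.10)–(2.11)] read
$$\begin{gathered}y=Tu,\quad r=\Pi u,\quad y^*=Tg,\quad r^*=-\Pi g,\quad g=y-y_0+\lambda(u+y),\\ y^*+\alpha(u-u_0)=0,\qquad\lambda\ge0,\quad\|y\|_1\le d,\quad\lambda(\|y\|_1-d)=0.\end{gathered}\tag{2.2}$$
The discrete solution $(y_N,r_N,u_N,y_N^*,r_N^*,\lambda_N)$ satisfies the same relations with $T_N,\Pi_N,P_Nu_0$ in place of $T,\Pi,u_0$ [10, (2.15)–(2.16)].

We use the following standard estimates (see [6] and [10, (2.13), Lemma 2.3]):
$$\|q\|_0\le CN^{1/2}\sup_{v\in Y_N}\frac{b(v,q)}{\|v\|_1}\quad(q\in M_{N-2}),\qquad\|T_Nf\|_1+N^{-1/2}\|\Pi_Nf\|_0\le C\|f\|_0,\tag{2.3}$$
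$$\|E_Nf\|_0+N^{-1}\|E_Nf\|_1\le CN^{-m}(\|Tf\|_m+\|\Pi f\|_{m-1})\quad(m\ge2).\tag{2.4}$$
We also use $\|\phi-P_N\phi\|_0\le CN^{-s}\|\phi\|_s$, and the inverse inequalities $\|\nabla\phi\|_0+\|\phi\|_{L^\infty}\le CN^2\|\phi\|_0$ for $\phi\in Q_N$.

Let $\rho$ be the distance to the set of corners. Let
$$\sigma+\mathrm i\nu=2.7395\ldots+1.1190\ldots\mathrm i$$
be the root of $\sin^2(\pi\zeta/2)=\zeta^2$ with the smallest real part greater than 1 and with $\nu>0$. At each corner $c$, the homogeneous no-slip Stokes problem in the quadrant has a nonzero complex solution $(\operatorname{curl}\Psi_c,p_c)$. It is smooth away from $c$, and $\Psi_c$ and $p_c$ are homogeneous of degrees $\sigma+1+\mathrm i\nu$ and $\sigma-1+\mathrm i\nu$. Let $\chi_c$ be a smooth cutoff equal to one near $c$. Set
$$X_n=\{f\in H^2(\Omega)^2:\ \rho^{|\beta|-1.9}\partial^\beta f\in L^2\ \text{for }1\le|\beta|\le n\},\qquad X=\bigcap_{n\ge2}X_n .$$
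Then $X_2=H^2(\Omega)^2$ and $C^\infty(\bar\Omega)^2\subset X$.

**Lemma 2.1.** *The following results hold on a rectangle.*

(i) ([17]). *If $-\Delta w+\nabla q=f$ and $\nabla\cdot w=\phi$, with $w\in Y$ and $q\in L_0^2$, then*
$$\|w\|_2+\|q\|_1\le C(\|f\|_0+\|\phi\|_1+\|\rho^{-1}\phi\|_0).$$

(ii) ([13, §7.3]). $\|Tf\|_{W^{2,4}}+\|\Pi f\|_{W^{1,4}}\le C\|f\|_{L^4}$.

(iii) ([7, 12, 18]). *There is a bounded real-linear map $\gamma=(\gamma_c):H^2(\Omega)^2\to\mathbb C^4$ such that, for $f\in X_n$ with $n\geq2$, the stream function $\psi\in H_0^2$ of $Tf=\operatorname{curl}\psi$ satisfies*
$$\psi=\sum_c\chi_c\operatorname{Re}(\gamma_c(f)\Psi_c)+\psi_R,\qquad\rho^{|\beta|-4.9}\partial^\beta\psi_R\in L^2\quad(|\beta|\le n+3).$$
*Moreover, $(Tf,\Pi f)\in H^m\times H^{m-1}$ for all $m<\sigma+1$.*

Let $\mathcal K^\mu$ consist of the functions that are smooth on $\bar\Omega$ away from the corners and satisfy $|\partial^\beta\phi|\le C_\beta\rho^{\mu-|\beta|}$ for all $\beta$. Put $\tilde{\mathcal K}^\mu=\mathcal K^\mu+C^\infty(\bar\Omega)$.

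**Lemma 2.2.** *If $f\in X$, then*
$$\psi_R\in\mathcal K^{3.9},\qquad\Pi f-\sum_c\chi_c\operatorname{Re}(\gamma_c(f)p_c)\in\tilde{\mathcal K}^{1.9}.\tag{2.5}$$
*If $y_0,u_0\in C^\infty(\bar\Omega)^2$, then $u,g,y\in X$.*

*Proof.* The scaled Sobolev inequality on the sets $\{t<\rho<2t\}$ gives $\psi_R\in\mathcal K^{3.9}$ and $\nabla f\in\mathcal K^{-0.1}$. Near $c$, the gradient of the second function in (2.5) is $f+\Delta\operatorname{curl}\psi_R$, which belongs to $f(c)+\mathcal K^{0.9}$. Integration along rays from $c$ proves (2.5).

By Lemma 2.1, $T$ maps $L^2$ into $X_2$ and $X_n$ into $X_{n+1}$. The last assertion follows by induction from $u=u_0-\alpha^{-1}Tg$ and $g=(1+\lambda)Tu+\lambda u-y_0$. □

## 3. Error estimates for the state equations

We write the proofs for $\Omega=(-1,1)^2$. For $\Omega=(-a_1,a_1)\times(-a_2,a_2)$, one uses $L_k(x_j/a_j)$, multiplies the operator $D_j$ below by $a_j$, and divides the nodes $t_k$ in direction $j$ by $a_j$. Only the constants change.

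Let $L_k$ be the Legendre polynomials, let $e_1,e_2$ be the unit vectors, and put $j'=3-j$. For $k\in\mathbb N_0^2$, define
$$\hat\phi(k)=\frac12\int_\Omega\phi\,L_{k_1}(x_1)L_{k_2}(x_2)\,dx,\qquad D_jG(k)=\frac{G(k+e_j)-G(k-e_j)}{2k_j+1},$$
where arrays vanish at negative indices. With $\langle G,H\rangle=\sum_k(2k_1+1)(2k_2+1)G(k)H(k)$, we have $(\phi,\phi')=\langle\hat\phi,\widehat{\phi'}\rangle$ for any two functions $\phi,\phi'\in L^2$. Also $\langle D_jG,H\rangle=-\langle G,D_jH\rangle$ for finitely supported $H$. The identity $(2k+1)L_k=L_{k+1}'-L_{k-1}'$ gives
$$\hat\phi(k)=-D_j\widehat{\partial_j\phi}(k)\quad\text{if }k_j\ge1,\ \text{ or if }\phi=0\text{ on }x_j=\pm1.\tag{3.1}$$
The same notation is used in one dimension.

**Lemma 3.1.** *If $\phi\in\tilde{\mathcal K}^\mu$ with $\mu>-1$, then*
$$|\hat\phi(k)|\le C(1+|k|)^{-2\mu-4},\qquad|D_j\hat\phi(k)|\le C(1+|k|)^{-2\mu-6}\quad(k_j\ge1).$$

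*Proof.* A dyadic partition of unity writes $\phi$ as a smooth function plus a sum of pieces $\phi_t\in C^\infty(\bar\Omega)$, $t=2^{-n}$. Each piece is supported in a square of side $t$ at a corner and satisfies $|\partial^\beta\phi_t|\le C_\beta t^{\mu-|\beta|}$.

The operator $\mathcal L=-\sum_j\partial_j(1-x_j^2)\partial_j$ is symmetric on $C^\infty(\bar\Omega)$, has eigenvalues $\sum_jk_j(k_j+1)$, and satisfies $|\mathcal L^l\phi_t|\le C_lt^{\mu-l}$. Hence
$$|\hat\phi_t(k)|\le C_lt^{\mu+2}\min\{1,(t|k|^2)^{-l}\}.$$
Summing with $l>\mu+2$ proves the first bound, since the coefficients of the smooth part decay faster than any power.

Each $\phi_t$ has a primitive in $x_j$ that is supported in the same square and satisfies the same bounds with $\mu+1$. The second bound now follows from (3.1). □

We next smooth the stream function projection of [21] by a cutoff of de la Vallée Poussin type. Fix a smooth function $\chi$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1/2,\infty)$, and put $\chi_N(k)=\chi(k/N)$. On $(-1,1)$, define polynomials $S\phi$ and $R\phi\in H_0^2$, of degree at most $N-2$, by
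$$\widehat{S\phi}=\chi_N\hat\phi,\qquad\int(R\phi)''L_k=\chi_N(k)\int\phi L_k''.$$
Thus $(R\phi)''=S\phi''$ for $\phi\in H_0^2$. Subscripts on $S$ and $R$ indicate the variable on which they act.

For $n\le3$, we have the product rule
$$D^n(\chi_NG)=\chi_ND^nG+\sum_{i<n}K_{ni}D^iG.\tag{3.2}$$
Here the matrices $K_{ni}$ have bandwidth at most 3, have entries $O(N^{2(i-n)})$, and vanish unless both indices lie in $[N/8,3N/4]$. To see this, iterate
$$D(\omega G)(k)=\omega(k)DG(k)+\sum_\pm\pm\frac{\omega(k\pm1)-\omega(k)}{2k+1}G(k\pm1),$$
and use $D[G(\cdot+l)](k)=\frac{2k+2l+1}{2k+1}DG(k+l)$. All coefficients that arise are powers of $N$ times uniformly smooth functions of $k/N$. Each difference quotient of a coefficient therefore gains $N^{-2}$.

**Lemma 3.2.** *For $\psi\in H^3(\Omega)\cap H_0^2(\Omega)$ and $p\in H^1(\Omega)$,*
$$\|R_1R_2\psi\|_3+N\|\psi-R_1R_2\psi\|_2\le C\|\psi\|_3,\qquad\|S_1S_2p\|_1+N\|p-S_1S_2p\|_0\le C\|p\|_1 .$$

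*Proof.* We start in one dimension. The operator $S$ is bounded in $L^2$, and $\|\phi-S\phi\|_0\le CN^{-1}\|\phi'\|_0$. By (3.1)–(3.2), $S\phi$ differs from a suitable primitive of $S\phi'$ by a polynomial of norm at most $CN^{-2}\|\phi'\|_0$. The inverse inequality gives $\|(S\phi)'\|_0\le C\|\phi'\|_0$.

Integration by parts and the inverse inequality give $\|P_N\phi'\|_0\le CN^2\|P_N\phi\|_0$ for $\phi\in H_0^1$. For $\phi\in H_0^2$ and $s=0,1$, it follows from (3.1)–(3.2) that
$$\|(R\phi)^{(s)}-S\phi^{(s)}\|_0\le C\sum_{l=s+1}^2N^{2(s-l)}\|P_N\phi^{(l)}\|_0\le CN^{-2}\|P_N\phi^{(s+1)}\|_0\le C\|\phi^{(s)}\|_0 .$$
Together with $(R\phi)''=S\phi''$ and density, this yields, for $\phi\in H^s\cap H_0^{\min(s,2)}$,
$$\|(R\phi)^{(s)}\|_0\le C\|\phi^{(s)}\|_0\ \ (0\le s\le3),\qquad\|(\phi-R\phi)^{(s-1)}\|_0\le CN^{-1}\|\phi^{(s)}\|_0\ \ (1\le s\le3).$$
For $l+s\le3$, the function $\partial_{j'}^l\psi$ belongs to this space on almost every line in direction $j$. Applying the estimates in each variable, with $I-R_1R_2=(I-R_1)+R_1(I-R_2)$, proves the first assertion. The second follows in the same way. □

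We now introduce a mesh in the space of indices:
$$\Lambda=\frac{(N+1)(N+2)}2,\quad t_k=\frac{k(k+1)}{2\Lambda},\quad\omega_k=(t_{k-1},t_{k+1}),\quad h_k=|\omega_k|=\frac{2k+1}\Lambda,\quad h=\frac1N .$$
Note that $t_{-1}=t_0=0$, $t_{N+1}=1$ and $t_4\le Ch^2$. Also $h_k\le4h$ for $k\le N$, and $h_{N-1},h_N\ge h$.

Let $\Box=(t_1,1)^2$, with coordinates $\xi$, and let $\Gamma_j$ be its side $\xi_j=1$. All these squares are similar and of comparable size, so Lemma 2.1 holds on them uniformly in $N$. We write $[i=j]$ for the Kronecker symbol. The next lemma solves a Stokes problem with an approximate Robin condition.

**Lemma 3.3.** *Let $\|\mathcal F\|_{L^\infty(\Box)}\le C$, $|\eta_{ij}|\le Ch$ and $\eta_{jj}>0$. There is a pair $(U,p)$, with $\tau_{ij}=\partial_jU_i-[i=j]p$, such that $-\sum_j\partial_j\tau_{ij}=\mathcal F_i$ and $\nabla\cdot U=0$ in $\Box$. The field $U$ vanishes on the sides $\xi_j=t_1$ and at $(1,1)$, and*
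$$\|U\|_2+\|p\|_1\le C,\qquad\|p\|_{L^2((t_{N-2},1)^2)}\le Ch,\tag{3.3}$$
$$\|U_i+\eta_{ij}\tau_{ij}\|_{L^2(\Gamma_j)}\le Ch^{3/2},\qquad\|\partial_{j'}U\|_{L^2(\Gamma_j)}\le Ch^{1/2}.\tag{3.4}$$

*Proof.* Let $(U^0,p^0)$ solve the problem with zero Dirichlet data. By Lemma 2.1(ii), its stress $\tau^0$ is bounded in $W^{1,4}\subset C^{0,1/2}$. Extension and mollification give $\tau^h$ with
$$\|\tau^h\|_{W^{1,4}}+h\|\nabla^2\tau^h\|_{L^4}\le C,\qquad\|\tau^h-\tau^0\|_{L^\infty}\le Ch^{1/2}.$$

Put $s_n=2^nh$ for $1\le n\le\log_2N$, and let $\rho$ refer to the corners of $\Box$. A dyadic partition of $\Gamma_j$ toward its ends gives smooth functions $\kappa_{jn}\ge0$ on $\bar\Box$ with the following properties:

- $\kappa_{jn}$ vanishes on the other three sides and is supported in $\{s_n/C\le\rho\le Cs_n\}$.
- $|\partial^\beta\kappa_{jn}|\le C_\beta s_n^{-|\beta|}$.
- $\kappa_j=\sum_n\kappa_{jn}\le1$ on $\Gamma_j$, with equality except within distance $Ch$ of the ends.

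Since $\eta_{jj}>0$, we can add a bounded constant to $p^0$, changing $\tau^0$ and $\tau^h$ accordingly, so that
$$\sum_j\eta_{jj}\int_{\Gamma_j}\kappa_j\tau^h_{jj}=0.$$
Define $G^n_i=-\sum_j\eta_{ij}\kappa_{jn}\tau_{ij}^h$ and $\phi_n=\int_\Box\nabla\cdot G^n$. Then $\sum_n\phi_n=0$ and $|\phi_n|\le Ch$. Hölder's inequality on the supports gives
$$\|G^n\|_1\le Ch,\qquad\|G^n\|_2+\|\rho^{-1}\nabla\cdot G^n\|_0\le C\epsilon_n,\qquad\epsilon_n=2^{-n}+s_n^{1/2}.$$

Fix $\vartheta\in C_c^\infty((1/2,3/4)^2)$ with integral one. For $n\geq1$, solve
$$-\Delta U^n+\nabla p^n=0,\qquad\nabla\cdot U^n=\phi_n\vartheta,\qquad U^n|_{\partial\Box}=G^n,\qquad\int_\Box p^n=0.$$
The energy estimate and Lemma 2.1(i), applied to $U^n-G^n$, give $\|U^n\|_1+\|p^n\|_0\le Ch$ and $\|U^n\|_2+\|p^n\|_1\le C\epsilon_n$. By the trace inequality $\|\phi\|^2_{L^2(\partial\Box)}\le C\|\phi\|_0\|\phi\|_1$,
$$\sum_{n\ge1}\big(\|\nabla U^n\|_{L^2(\partial\Box)}+\|p^n\|_{L^2(\partial\Box)}\big)\le Ch^{1/2}\sum_{n\ge1}\epsilon_n^{1/2}\le Ch^{1/2}.\tag{3.5}$$

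Take $(U,p)=\sum_{n\ge0}(U^n,p^n)$. The equations, the vanishing of $U$ and the first bound in (3.3) are immediate. On $\Gamma_j$ we have $\partial_{j'}U^0=0$ and
$$U_i+\eta_{ij}\tau_{ij}=\eta_{ij}\big[(\tau^0-\kappa_j\tau^h)+(\tau-\tau^0)\big]_{ij},$$
so (3.4) follows from (3.5).

Finally, $p^0$ is bounded and $1-t_{N-2}\le Ch$. On a strip of width $Ch$ along $\Gamma_1$, the $L^2$ norm of $p-p^0$ is at most $Ch^{1/2}\|p-p^0\|_{L^2(\Gamma_1)}+Ch\|p-p^0\|_1\le Ch$. This completes (3.3). □

The following lemma is the key step.

**Lemma 3.4.** *Let $F$ be a vector array with $|F(k)|\le N^{-4}$. Suppose that $(w,q)\in Y_N\times M_{N-2}$ satisfies $b(w,\cdot)=0$ on $M_{N-2}$ and*
$$a(w,v)-b(v,q)=\langle F,\widehat{\partial_1\partial_2v}\rangle,\qquad\forall\,v\in Y_N.$$
*Then $w=w^{(1)}+w^{(2)}$, where $w^{(1)},w^{(2)}\in Y_N$ and*
$$N^2\|w^{(1)}\|_0+N\|w^{(2)}\|_1+\|q\|_0\le C.$$

*Proof. Step 1: the staggered scheme.* The map
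$$v\mapsto V=-\big(\widehat{\partial_1\partial_2v_2},\ \widehat{\partial_1\partial_2v_1}\big)$$
is a bijection from $Y_N$ onto the vector arrays supported in $\{1,\dots,N-1\}^2$. By (3.1), $D_jV_i=\widehat{\partial_{j'}v_{i'}}$ and $D_1D_2V_i=-\hat v_{i'}$. Put $\delta_j=\Lambda D_j$ and $\mathcal F=-\Lambda^2(F_2,F_1)$, so that $|\mathcal F|\le C$.

As $k$ runs through one parity class, the cells $\omega_{k_1}\times\omega_{k_2}$ tile the quadrant. We identify an array on such a class with the corresponding step function. For $\epsilon\in\{0,1\}^2$, restrict pressure arrays to $k\equiv\epsilon$, and the $i$th components of vector arrays to $k\equiv\epsilon+e_i \pmod 2$. If $\tilde V$ corresponds to $\tilde v\in Y_N$, then
$$\begin{gathered}a(\tilde v,v)=\sum_\epsilon\sum_{i,j}\int\delta_j\tilde V_i\,\delta_jV_i,\qquad b(v,q)=\sum_\epsilon\int\Lambda\hat q\,(\delta_1V_1+\delta_2V_2),\\ \langle F,\widehat{\partial_1\partial_2v}\rangle=\sum_\epsilon\int\mathcal F\cdot V,\qquad\|v\|_0^2=\Lambda^{-2}\sum_\epsilon\int|\delta_1\delta_2V|^2,\qquad\|q\|_0^2=\sum_\epsilon\int|\Lambda\hat q|^2.\end{gathered}$$
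Write $|V|_*^2=\sum_{i,j}\|\delta_jV_i\|_0^2$. For each $\epsilon$, we shall construct $W$ supported in $\{1,\dots,N-1\}^2$ and $\bar p$ supported in $\{0,\dots,N-2\}^2$ such that
$$\delta_1W_1+\delta_2W_2=0\quad(k_1,k_2\le N-2),\qquad\|\delta_1\delta_2W\|_0+\|\bar p\|_0\le C,\tag{3.6}$$
$$\Big|\sum_{i,j}\int\delta_jW_i\,\delta_jV_i-\int\bar p\,(\delta_1V_1+\delta_2V_2)-\int\mathcal F\cdot V\Big|\le Ch|V|_*\qquad\text{for all }V.\tag{3.7}$$

This will suffice. The four pairs $(W,\bar p)$ define $w^{(1)}\in Y_N$ and $q^{(1)}\in Q_{N-2}$, with $N^2\|w^{(1)}\|_0+\|q^{(1)}\|_0\le C$ and $b(w^{(1)},\cdot)=0$ on $Q_{N-2}$. For $w^{(2)}=w-w^{(1)}$, (3.7) gives
$$|a(w^{(2)},v)-b(v,q-q^{(1)})|\le Ch\|v\|_1.$$
Taking $v=w^{(2)}$ yields $\|w^{(2)}\|_1\le Ch$. By (2.3), $q-q^{(1)}$ is $O(N^{1/2}h)$ in $L^2$ modulo constants. Since $q$ has mean zero, $\|q\|_0\le C$.

*Step 2: sampling in one variable.* Let $\phi\in H^1(0,1)$ vanish on $[0,t_1]$, and fix a parity. For $k\le N-1$ of this parity, let $A\phi(k)$ be either $\phi(t_k)$ (nodal sampling) or the mean of $\phi$ on $\omega_k$ (mean sampling). Put $A\phi(k)=0$ for $k\ge N$. In both cases $A\phi(0)=0$, and
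$$\|A\phi-\phi\|_{L^2(\omega_k)}\le h_k\|\phi'\|_{L^2(\omega_k)}\qquad(k\le N-1).\tag{3.8}$$

Let $m\in\{N-1,N\}$ have the opposite parity. For $k\le m-2$ with $k\equiv m$,
$$\delta A\phi(k)=h_k^{-1}\int\phi'\theta_k.$$
For nodal sampling, $\theta_k$ is the indicator of $\omega_k$. For mean sampling, it is the hat function with nodes $t_{k-2},t_k,t_{k+2}$, of which only the right half is present when $k=0$. We have $\int\theta_k=h_k$ for $k\ge1$, and $\int\theta_0\le\frac32h_0$. The only remaining value is $\delta A\phi(m)=-A\phi(m-1)/h_m$. The Cauchy–Schwarz inequality gives
$$\|\delta A\phi\|_0^2\le C\big(\|\phi'\|_0^2+h^{-1}\phi(1)^2\big).\tag{3.9}$$

If also $\phi\in H^2(t_1,1)$, then
$$\|\delta A\phi-\phi'\|_{L^2(0,t_{m-1})}+\big\|\delta A\phi+h_m^{-1}\big(\phi(1)-\ell\phi'(1)\big)\big\|_{L^2(\omega_m)}\le Ch\|\phi\|_{H^2(t_1,1)}.\tag{3.10}$$
Here $\ell=O(h)$ is the distance from 1 to $t_{m-1}$ for nodal sampling, and to the midpoint of $\omega_{m-1}$ for mean sampling. On the cells with $3\le k\le m-2$, this is Poincaré's inequality. The cells with $k\le2$ contribute at most $C\|\phi'\|_{L^2(0,t_4)}\le Ch\|\phi'\|_{L^\infty}$. On $\omega_m$, we use Taylor's formula at 1, whose remainder is $O(h^{3/2}\|\phi''\|_{L^2(t_1,1)})$.

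*Step 3: construction.* Let $A_{ij}$ act in $\xi_j$ with parity $(\epsilon+e_i)_j$, using nodal sampling if $i=j$ and mean sampling otherwise. Let $m=m_{ij}$ and $\ell=\ell_{ij}$ be as in Step 2. Apply Lemma 3.3 with
$$\eta_{jj}=h_m,\qquad\eta_{ij}=h_m-\ell\quad(i\ne j).$$
Extend $U$ by zero, and $\tau$ and $p$ by reflection, to $(0,1)^2$. The extension of $U$ is in $H^1$ and has $\partial_1\partial_2U\in L^2$. The extensions of $\tau$ and $p$ are bounded in $H^1$, so their $L^2$ norms outside $\Box$ are $O(t_1^{1/2})=O(h)$.

Put $W_i=A_{i1}A_{i2}U_i$. Let $\bar p$ consist of the cell means of $p$ for $k\equiv\epsilon$, $k_1,k_2\le N-2$. On these cells, $\delta_1W_1+\delta_2W_2$ is the mean of $\nabla\cdot U$, which is zero. Applying (3.9) in both variables, and then (3.3)–(3.4), gives
$$\|\delta_1\delta_2W\|_0^2\le C\Big(\|\partial_1\partial_2U\|_0^2+h^{-1}\sum_j\|\partial_{j'}U\|^2_{L^2(\Gamma_j)}+h^{-2}|U(1,1)|^2\Big)\le C .$$
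Thus (3.6) holds.

*Step 4: the residual.* On $\Gamma_j$, the choice of $\eta_{ij}$ gives
$$-h_m^{-1}(U_i-\ell\,\partial_jU_i)-\tau_{ij}=-h_m^{-1}(U_i+\eta_{ij}\tau_{ij})+[i=j]\,h_m^{-1}\ell\,\partial_jU_j .$$
Since $\partial_jU_j=-\partial_{j'}U_{j'}$, this is $O(h^{1/2})$ in $L^2(\Gamma_j)$ by (3.4). On the layer $\xi_j\in\omega_m$, the function $\tau$ differs from its trace on $\Gamma_j$ by $O(h)$ in $L^2$. Hence (3.10) shows that
$$\delta_jA_{ij}U_i-\tau_{ij}-[i=j]\,p\,\mathbf 1_{\{k_j\le N-2\}}$$
is $O(h)$ in $L^2$ on the part of $(0,1)^2$ where $\xi_j<t_{m+1}$.

The support of $\delta_jV_i$ lies in the cells with $k_j\le N$ and $k_{j'}\le N-1$. On these cells, (3.8), (3.9) and (3.4) bound the $L^2$ norm of $\delta_jW_i-\delta_jA_{ij}U_i$ by
$$Ch\|\delta_jA_{ij}\partial_{j'}U_i\|_0\le Ch\big(\|\partial_1\partial_2U\|_0+h^{-1/2}\|\partial_{j'}U\|_{L^2(\Gamma_j)}\big)\le Ch.$$
Up to $O(h|V|_*)$, the expression in (3.7) therefore equals
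$$\Big(\sum_{i,j}\int\tau_{ij}\,\delta_jV_i-\int\mathcal F\cdot V\Big)+\sum_j\int_{Z_j}p\,\delta_jV_j,\tag{3.11}$$
where $Z_j$ is the union of the cells with $k\equiv\epsilon$, $k_j\le N-2$ and $k_{j'}=N-1$.

Let $V_i^{[j]}$ be the piecewise linear interpolant of $V_i$ in $\xi_j$, with nodes $t_k$. It vanishes at $\xi_j=0,1$, and
$$\partial_jV_i^{[j]}=\delta_jV_i,\qquad\|V_i^{[j]}-V_i\|_0\le Ch|V|_*.$$
In particular, $V$ is $O(h|V|_*)$ in $L^2$ outside $\Box$, by Poincaré's inequality on the strips $\xi_j<t_1$. Integration by parts and the equation for $\tau$ show that the first term in (3.11) is $O(h|V|_*)$.

If $Z_j$ is not empty, complete it by the cell with $k_j=m_{jj}$. This cell lies in $(t_{N-2},1)^2$, so by (3.3) the integral changes by $O(h|V|_*)$. The integral over the completed row is $-\int\partial_jp\,V_j^{[j]}$. The values of $V_j$ at $k_{j'}=N-1$ equal those of $-h_N\delta_{j'}V_j$ at $k_{j'}=N$. Thus $V_j$ and $V_j^{[j]}$ are $O(h|V|_*)$ in $L^2$ on this row. This proves (3.7). □

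We can now estimate the error for the state equations.

**Theorem 3.1.** *Let $f\in X$ and $\mu=\sigma$. Then*
$$\|E_Nf\|_1+\|\Pi f-\Pi_Nf\|_0+N^2\|E_Nf\|_0\le C(f)N^{-2\mu}.\tag{3.12}$$
*If $\gamma(f)=0$, the estimate also holds with $\mu=2.9$.*

*Proof.* Write $Tf=\operatorname{curl}\psi$ and $p=\Pi f$. By Lemma 2.2, $\psi\in\mathcal K^{\mu+1}$ and $p\in\tilde{\mathcal K}^{\mu-1}$. Put
$$y_I=\operatorname{curl}R_1R_2\psi\in Y_N,\qquad p_I=S_1S_2p\in M_{N-2},\qquad e_I=Tf-y_I,\qquad G=\widehat{\partial_1^2\partial_2^2\psi}.$$
For $\beta\in\{0,1,2\}^2$, (3.1) shows that $\pm D^\beta G$ is the array of $\partial^{(2,2)-\beta}\psi$. Lemma 3.1 gives
$$|D^\beta G(k)|\le C(1+|k|)^{2-2\mu-2|\beta|}$$
for these $\beta$, and also for $\beta=3e_j$ when $k_j\ge1$.

For $\psi-R_1R_2\psi$, the array $G$ is replaced by $G_I=(1-\chi_N(k_1)\chi_N(k_2))G$. By (3.2), for the same $\beta$ and $k$,
$$|D^\beta G_I(k)|\le C(N+|k|)^{2-2\mu-2|\beta|}.\tag{3.13}$$
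Likewise, for $\beta=0$, and for $\beta=e_j$ when $k_j\ge1$,
$$|D^\beta(\hat p-\hat p_I)(k)|\le C(N+|k|)^{-2-2\mu-2|\beta|}.\tag{3.14}$$
Parseval's identity yields
$$N^2\|e_I\|_0+\|e_I\|_1+\|p-p_I\|_0\le CN^{-2\mu}.\tag{3.15}$$

Let $w=T_Nf-y_I$ and $q=\Pi_Nf-p_I$. Then $b(w,\cdot)=0$ on $M_{N-2}$. For $v\in Y_N$, Galerkin orthogonality, (3.1) and summation by parts give
$$a(w,v)-b(v,q)=a(e_I,v)-b(v,p-p_I)=\langle F,\widehat{\partial_1\partial_2v}\rangle,$$
where
$$F_i=\sum_jD_{j'}\big(\widehat{\partial_j(e_I)_i}-[i=j](\hat p-\hat p_I)\big).$$
Only indices with $k_1,k_2\ge1$ occur. For these, (3.13) with $|\beta|=3$ and (3.14) give $|F|\le CN^{-2\mu-4}$. Lemma 3.4 and (3.15) prove the pressure estimate, and show that $e=E_Nf$ splits in $Y$ as
$$e=e^{(1)}+e^{(2)},\qquad N^2\|e^{(1)}\|_0+N\|e^{(2)}\|_1\le CN^{-2\mu}.$$
The $H^1$ estimate also follows, since $\|w^{(1)}\|_1\le CN^2\|w^{(1)}\|_0$.

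For the $L^2$ estimate, apply Lemma 2.1(i) and Lemma 3.2 to $(Te,\Pi e)$. We obtain a divergence-free $v_I\in Y_N$ and $q_I\in M_{N-2}$ such that $\tilde v=Te-v_I$ and $\tilde q=\Pi e-q_I$ satisfy
$$\|\tilde v\|_2+\|\tilde q\|_1+N(\|\tilde v\|_1+\|\tilde q\|_0)\le C\|e\|_0.$$
Since $a(e,v_I)=0$ and $b(e,q_I)=0$,
$$\|e\|_0^2=a(\tilde v,e)-b(e,\tilde q)=(-\Delta\tilde v+\nabla\tilde q,e^{(1)})+a(\tilde v,e^{(2)})-b(e^{(2)},\tilde q).$$
The right-hand side is at most $CN^{-2\mu-2}\|e\|_0$, which proves (3.12). □

## 4. A priori error estimates

Two lemmas transfer Theorem 3.1 to the control problem. Put
$$\mathcal E_N(f)=\|E_Nf\|_1+\|\Pi f-P_{N-2}\Pi f\|_0.$$

**Lemma 4.1.** *For $f,f'\in L^2(\Omega)^2$, we have $|(E_Nf,f')|\le C\mathcal E_N(f)\mathcal E_N(f')$. If $f\in X$, then*
$$(E_Nf,f)=\|\nabla E_Nf\|_0^2+O(N^{-4\sigma-1/2}).\tag{4.1}$$

*Proof.* Test the equation for $Tf'$ with $E_Nf$, and use
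$$a(E_Nf,T_Nf')=b(T_Nf',\Pi f)=-b(E_Nf',\Pi f).$$
This gives
$$(E_Nf,f')=a(E_Nf,E_Nf')-b(E_Nf,\Pi f')-b(E_Nf',\Pi f).$$
The divergences of $E_Nf$ and $E_Nf'$ belong to $Q_N$ and are orthogonal to $Q_{N-2}$. Hence we may apply $P_N-P_{N-2}$ to both pressures, and the first assertion follows. For $f\in X$, Lemma 3.1 gives $\|(P_N-P_{N-2})\Pi f\|_0\le CN^{-2\sigma-1/2}$. Together with (3.12), this proves (4.1). □

Let $B=T+T^2$ and $M(s)=\alpha I+T^2+sB$, and define $B_N$ and $M_N(s)$ in the same way from $T_N$. Then $(Bf,f)=\|Tf\|_1^2$ and $(B_Nf,f)=\|T_Nf\|_1^2$. Put
$$\bar u_N=u_N+u_0-P_Nu_0,\qquad z=M(\lambda)^{-1}Bu.$$
The function $z$ satisfies
$$\alpha z=T\big(u+y-(1+\lambda)Tz-\lambda z\big).\tag{4.2}$$
We also introduce
$$\varepsilon_N=\|E_Nu\|_0+\|E_Ng\|_0,\qquad\varepsilon_N'=\varepsilon_N+\|E_Ny\|_0+\|E_Nz\|_0+\|E_NTz\|_0,$$
$$\Theta_N=2(E_Ng,z)+2(1+\lambda)(E_Nu,Tz)-2(E_Nu,y)-(E_Nu,u).$$

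**Lemma 4.2.** *Let $y_0,u_0\in L^2(\Omega)^2$. For $N$ large enough,*
$$\|u-\bar u_N\|_0+|\lambda-\lambda_N|\le C\varepsilon_N,\qquad|\lambda-\lambda_N|\le C(|\Theta_N|+\varepsilon_N\varepsilon_N').\tag{4.3}$$
*If $\lambda>0$, then also*
$$|\Theta_N|\le C(|\lambda-\lambda_N|+\varepsilon_N\varepsilon_N').\tag{4.4}$$

*Proof.* Since $T_N\bar u_N=T_Nu_N$, the optimality conditions give
$$M(\lambda)u=Ty_0+\alpha u_0,\qquad M_N(\lambda_N)\bar u_N=T_Ny_0+\alpha u_0.$$
Testing the second equation with $\bar u_N$ gives $\alpha\|\bar u_N\|_0^2+\lambda_Nd^2\le C\|\bar u_N\|_0$. Hence $\bar u_N$ and $\lambda_N$ are bounded.

Put $e=\bar u_N-u$, $\theta=\lambda_N-\lambda$, $\tilde u=(u+\bar u_N)/2$ and $\tilde M=M_N((\lambda+\lambda_N)/2)$. Direct calculation gives
$$\tilde Me+\theta B_N\tilde u=\mathcal R:=E_Ng+(1+\lambda)T_NE_Nu,\tag{4.5}$$
$$\|y_N\|_1^2-\|y\|_1^2=2(B_N\tilde u,e)-\kappa,\qquad\kappa:=(E_Nu,u)+2(E_Nu,y)-\|E_Nu\|_0^2.\tag{4.6}$$
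Thus $\|\mathcal R\|_0+|\kappa|\le C\varepsilon_N$, which tends to zero by (2.4) and Lemma 2.1(i). Complementarity gives
$$\theta(\|y_N\|_1^2-\|y\|_1^2)=\lambda_N(d^2-\|y\|_1^2)+\lambda(d^2-\|y_N\|_1^2)\ge0.\tag{4.7}$$
Testing (4.5) with $e$, we obtain $\alpha\|e\|_0^2\le(\mathcal R,e)+|\theta\kappa|/2$. Therefore $e\to0$.

If $y=0$, then (4.6) shows that both constraints are inactive for large $N$. In that case $\theta=0$, and (4.3) follows from (4.5).

Suppose now that $y\ne0$. Then $B_N\tilde u\to Bu\ne0$. Since $\alpha I\le\tilde M\le CI$, the function $z_N=\tilde M^{-1}B_N\tilde u$ satisfies $C^{-1}\le(\tilde Mz_N,z_N)\le C$ for large $N$. Inserting $e=\tilde M^{-1}\mathcal R-\theta z_N$ in (4.6) and using (4.7), we find
$$2(\tilde Mz_N,z_N)\,|\theta|\le|2(z_N,\mathcal R)-\kappa|,\tag{4.8}$$
with equality if both constraints are active. This proves the first bound in (4.3).

Next, we have
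$$\tilde M(z_N-z)=B_N\tilde u-Bu+(M(\lambda)-\tilde M)z,\qquad T^2-T_N^2=E_NT+T_NE_N.$$
Hence $\|z_N-z\|_0\le C\varepsilon_N'$. Since $T_Nz=Tz-E_Nz$, it follows that
$$2(z_N,\mathcal R)-\kappa=\Theta_N+O(\varepsilon_N\varepsilon_N').$$
The second bound in (4.3) follows from (4.8). If $\lambda>0$, then $\lambda_N>0$ for large $N$, so equality holds in (4.8). This gives (4.4). □

**Remark 4.1.** The same argument compares the exact solutions for fixed data $(y_0,u_0)$ and nearby data $(y_0',u_0')$. In this case $T_N$ is replaced by $T$, with $\kappa=0$ and $\mathcal R=T(y_0'-y_0)+\alpha(u_0'-u_0)$. It shows that $\lambda$, and $u$ and $g$ in $L^2$, change by at most $C(\|y_0'-y_0\|_0+\|u_0'-u_0\|_0)$.

We are ready to state the main result.

**Theorem 4.1.** *Let $\Omega$ be a rectangle, let $\alpha,d>0$, and let $y_0,u_0\in C^\infty(\bar\Omega)^2$. For $N$ large enough,*
$$\|y-y_N\|_1+\|y^*-y_N^*\|_1+\|r-r_N\|_0+\|r^*-r_N^*\|_0\le CN^{-2\sigma},\tag{4.9}$$
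$$\|u-u_N\|_0+\|y-y_N\|_0+\|y^*-y_N^*\|_0\le CN^{-2\sigma-2},\tag{4.10}$$
$$|\lambda-\lambda_N|\le CN^{-4\sigma}.\tag{4.11}$$
*The constant depends on $\Omega,\alpha,d,y_0,u_0$. The constraint may be active or inactive, and strict complementarity is not required.*

*Proof.* By Lemma 2.2, $u,g,y\in X$. The same induction applied to (4.2) gives $z,Tz\in X$. Theorem 3.1 and Lemma 4.1 yield $\varepsilon_N'\le CN^{-2\sigma-2}$ and $|\Theta_N|\le CN^{-4\sigma}$. Now (4.3) proves (4.11). It also proves the estimate for the control, because $u_0-P_Nu_0$ decays faster than any power of $N$.

Put $g_N=y_N-y_0+\lambda_N(\bar u_N+y_N)$. Then $y_N^*=T_Ng_N$ and $r_N^*=-\Pi_Ng_N$, and (4.3) gives $\|g-g_N\|_0\le C\varepsilon_N$. We have
$$y-y_N=E_Nu+T_N(u-\bar u_N),\qquad r-r_N=(\Pi-\Pi_N)u+\Pi_N(u-\bar u_N),\tag{4.12}$$
and the analogous identities for the co-state with $g$ and $g_N$. The remaining estimates follow from (3.12) and (2.3). □

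**Remark 4.2.** The two lemmas also sharpen [10, Theorem 2.1] for nonsmooth data. Let $y_0,u_0\in L^2(\Omega)^2$, $y,y^*\in H^m$ and $r,r^*\in H^{m-1}$, with $m\ge2$. Then (2.4), (4.3) and (4.12) give
$$\|P_Nu-u_N\|_0+\|y-y_N\|_0+\|y^*-y_N^*\|_0\le CN^{-m}.$$
If in addition $m<\sigma+1$, then $|\lambda-\lambda_N|\le CN^{2-2m}$. Indeed, $y,z,Tz\in H^2$, so Lemma 2.1(iii) and (2.4) give $\mathcal E_N(f)\le CN^{1-m}$ for all five functions $f=u,g,y,z,Tz$.

## 5. Lower error bounds

We first bound the best approximation error from below, using Bernstein's telescoping argument.

**Lemma 5.1.** *Let $\phi\in\tilde{\mathcal K}^\mu$ with $0<\mu<3$. Suppose that, near some corner, $\phi$ is the sum of $\operatorname{Re}H$, a quadratic polynomial and a term $o(\rho^\mu)$, where $H\ne0$ is homogeneous of degree $\mu+\mathrm i\nu$. Then $\|\phi-P_N\phi\|_0\ge C^{-1}N^{-2\mu-2}$ for large $N$.*

*Proof.* Lemma 3.1 gives $\|\phi-P_M\phi\|_0\le CM^{-2\mu-2}$ for all $M\ge1$. Telescoping over the degrees $\lfloor2^{-n}N\rfloor$ and using the inverse inequalities, we obtain $\|\nabla^3P_N\phi\|_{L^\infty}\le CN^{6-2\mu}$.

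Let $\Omega_t$ be the square of side $t$ at the corner. In $L^2(\Omega_t)$, the distance from $P_N\phi$ to the quadratic polynomials is therefore at most $Ct^4N^{6-2\mu}$.

No function $\operatorname{Re}(e^{\mathrm i\vartheta}H)$ is a polynomial, since it has infinitely many isolated zeros on a ray where $H\ne0$. By scaling and compactness in $\vartheta$, the corresponding distance for $\phi$ is at least $c_0t^{\mu+1}$ for small $t$, with $c_0>0$. Hence
$$\|\phi-P_N\phi\|_0\ge t^{\mu+1}\big(c_0-C(tN^2)^{3-\mu}\big).$$
It remains to take $t$ to be a small fixed multiple of $N^{-2}$. □

**Theorem 5.1.** *Let $\Omega$ be a rectangle, let $\alpha,d>0$, and let $y_0,u_0\in C^\infty(\bar\Omega)^2$.*

(i) *If $\gamma(u)\ne0$ and $\gamma(g)\ne0$, then for all large $N$, each term in (4.9) is at least $C^{-1}N^{-2\sigma}$, and each term in (4.10) is at least $C^{-1}N^{-2\sigma-2}$.*

(ii) *The data satisfying the hypothesis of (i) form an open dense subset of $C^\infty(\bar\Omega)^2\times C^\infty(\bar\Omega)^2$.*

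(iii) *If $\lambda>0$, there are smooth perturbations of $u_0$, arbitrarily small in $L^2$, for which $|\lambda-\lambda_N|\ge C^{-1}N^{-4\sigma}$ for all large $N$.*

*Proof.* (i) All discrete unknowns, and the gradients of the discrete velocities, have components in $Q_N$. By (2.5), Lemma 5.1 applies with $\mu=\sigma$ to suitable components of $y$, $y^*$ and $u=u_0-y^*/\alpha$. It applies with $\mu=\sigma-1$ to suitable components of $\nabla y$ and $\nabla y^*$, and to $r$ and $r^*$.

For the pressures we need $p_c\ne0$. If $p_c$ vanished, $\operatorname{curl}\Psi_c$ would be harmonic, homogeneous and zero on both sides of a right angle. Its degree would then be an even integer, which is false.

(ii) We first note that, for every $\zeta\in\mathbb C^4$, there is a smooth $f$ with $\gamma(f)=\zeta$ and arbitrarily small $L^2$ norm. To construct it, cut off $\operatorname{Re}(\zeta_c\Psi_c)$ and $\operatorname{Re}(\zeta_cp_c)$ at distance $t$ from each corner $c$. Apply the Stokes operator to the resulting velocity and pressure. The load vanishes near the corners and has norm $O(|\zeta|t^{\sigma-1})$.

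On the other hand, $\gamma\circ T$ is bounded on $L^2$, and (2.2) gives
$$\gamma(u)=\gamma(u_0)-\alpha^{-1}\gamma(Tg),\qquad\gamma(g)=-\gamma(y_0)+\lambda\gamma(u)+(1+\lambda)\gamma(Tu).\tag{5.1}$$
By Remark 4.1, both quantities depend continuously on the data, which proves openness.

Fix a smooth $f$ with $|\gamma(f)|=1$ and $\|f\|_0$ small. For small $s$, replacing $u_0$ by $u_0+sf$ changes $\gamma(u)$ by $s(\gamma(f)+O(\|f\|_0))$. Thus an arbitrarily small perturbation makes $\gamma(u)\ne0$. Next choose such an $f$ for the new data. Replacing $y_0$ by $y_0+sf$ changes $\gamma(u)$ by $O(|s|\|f\|_0)$ and $\gamma(g)$ by $-s(\gamma(f)+O(\|f\|_0))$. This proves density.

(iii) Choose smooth $f_1,\dots,f_8$ such that the vectors $\gamma(f_l)$ form a real basis of $\mathbb C^4$. Any $f\in X$ is a combination of these functions plus a function on which $\gamma$ vanishes. Both cases of Theorem 3.1 then give
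$$\limsup_{N\to\infty}N^{2\sigma}\mathcal E_N(f)\le C_0|\gamma(f)|,\tag{5.2}$$
with $C_0$ independent of $f$. By Lemma 5.1, $\liminf N^{2\sigma}\|\nabla E_Nf_1\|_0=c_1>0$.

Given a large $K$, replace $u_0$ by $u_0+f$, where $f$ is smooth, $\gamma(f)=K\gamma(f_1)$, and $\|f\|_0$ is as small as we please. By Remark 4.1, the new multiplier is positive, and $\lambda,\|u\|_0,\|g\|_0,\|z\|_0$ are bounded independently of $K$. From (5.1) and (4.2),
$$|\gamma(u-Kf_1)|+|\gamma(y)|+|\gamma(z)|+|\gamma(Tz)|\le C,\qquad|\gamma(g)|\le CK,$$
where $C$ does not depend on $K$.

By (4.1) and (5.2),
$$\liminf_{N\to\infty}N^{4\sigma}(E_Nu,u)\ge(c_1K-C)^2.$$
By Lemma 4.1 and (5.2), the other three terms of $N^{4\sigma}\Theta_N$ are at most $CK$ in absolute value for large $N$. Hence $\liminf N^{4\sigma}|\Theta_N|>0$ if $K$ is large enough. Since $\varepsilon_N\varepsilon_N'=O(N^{-4\sigma-4})$, the assertion follows from (4.4). □

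Smooth data with $\lambda>0$ exist. For example, take $y_0=0$ and let $u_0$ be a large multiple of a smooth field $f$ with $Tf\ne0$. The unconstrained optimal state is then nonzero and proportional to that multiple, so it violates the constraint.

## 6. Conclusions and future works

For smooth data on a rectangle, we have determined the convergence orders of the $Q_N-Q_{N-2}$ approximation of Stokes optimal control with an $H^1$-norm state constraint. The velocities, the pressures and the control converge at the orders of their best polynomial approximations for an open dense set of such data. The multiplier converges with order $4\sigma$, which cannot be improved in general. The proof uses a single rectangular domain and exact integration. It remains to be seen whether the gain of two orders in $L^2$ persists with numerical quadrature, for spectral elements, or in three dimensions.
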